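\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}

\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ten}{\otimes}

\begin{document}

\title{Sample optimal certification of multipartite quantum Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state of $n$ quantum systems in a row is a quantum Markov chain if, conditioned on any one system, the systems to its left are independent of those to its right. Examples include the Gibbs states of commuting nearest-neighbour Hamiltonians at every temperature.

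We determine how many copies of an unknown chain are needed to certify that it equals a given one. The answer grows only as $\sqrt n$, with no assumption on eigenvalues, mixing or correlation length.
\begin{itemize}
\item For local dimensions $d_1,\dots,d_n$ and $m=\sum_i d_i^2d_{i+1}^2$, the sample complexity is $\Theta(\sqrt m/\delta)$ for infidelity $\delta$ and $\Theta(\sqrt m/\epsilon^2)$ for trace distance $\epsilon$. The constants are universal.
\item For bounded local dimension, the optimal rate is attained by measuring one copy at a time, in blocks of three neighbouring sites.
\item Identity testing of classical inhomogeneous Markov chains of length $n$ on $d$ letters takes $\Theta(d\sqrt n/\epsilon^2)$ samples. Earlier bounds of order $\sqrt n$ assumed independence or lower bounds on probabilities.
\item Quantum Markov chains cannot hide data: a sequence of one-site and two-site measurements preserves the infidelity of any two chains up to a universal constant.
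\end{itemize}
The proofs combine the analysis of a stopped $\chi^2$ observable with a continuity bound for composed Petz maps that is independent of both the dimensions and the length of the chain.
\end{abstract}

\section{Introduction}

Before a quantum state is used, one would like to check that it is the intended state. In \emph{state certification} we are given a description of a target $\sigma$ and copies of an unknown $\rho$, and must decide whether $\rho=\sigma$ or $\rho$ is far from $\sigma$. In dimension $D$ this takes $\Theta(D/\epsilon^2)$ copies for trace distance $\epsilon$, and $\Theta(D/\delta)$ copies for infidelity $\delta$ \cite{OW15,BOW}. Tomography takes $\Theta(D^2/\epsilon^2)$ copies \cite{HHJ,OW16}. For a many-body system both costs are exponential in the number of sites. The lower bound for certification holds even for the maximally mixed target, so some promise on the unknown state is unavoidable.

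The basic promise of this kind is the Markov property. A state $\rho$ on $\cH_1\ten\cdots\ten\cH_n$ is a \emph{quantum Markov chain} if it satisfies the following equivalent conditions \cite{HJPW}.
\begin{itemize}
\item At every site $i$, the conditional mutual information $I(1,\dots,i-1:i+1,\dots,n\,|\,i)_\rho$ vanishes.
\item $\rho$ is grown from $\rho_{1,2}$ by applying the Petz maps $X\mapsto\rho_{i,i+1}^{1/2}\rho_i^{-1/2}X\rho_i^{-1/2}\rho_{i,i+1}^{1/2}$ for $i=2,\dots,n-1$.
\item Every $\cH_i$ splits as $\bigoplus_\ell L_\ell\ten R_\ell$, in such a way that $\rho$ is a direct sum of products across the cuts between $L_\ell$ and $R_\ell$.
\end{itemize}
The chains of full rank are exactly the Gibbs states of commuting nearest-neighbour Hamiltonians (see \cite{BP}).

Gao and Yu \cite{GY} proved a dimension-free continuity bound for the Petz map. They deduced that a tripartite chain can be learned or certified at the cost of its two marginals, so that its certification takes $\Theta((d_1+d_3)d_2/\delta)$ copies. For $n$ sites they showed that infidelities $\delta_i$ on neighbouring pairs give global infidelity at most $8(\sum_i\sqrt{\delta_i})^2$. Together with \cite{BOW}, this certifies a chain of $d$-level systems with $\tilde O(n^2d^2/\delta)$ copies. Seyfried, Sen and Tomamichel \cite{SST} used the same reduction to marginals in their work on fidelity testing, again for three parties. For Gibbs states of general local Hamiltonians at inverse temperature $\beta$, Bluhm et al.\ \cite{Bluhm} gave a certification algorithm with $\tilde O(\mathrm{poly}(n)\beta^2/\epsilon^4)$ copies, and asked for the optimal sample complexity.

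The classical version is identity testing of a Bayesian network on a path. Product distributions can be tested with $\Theta(\sqrt n/\epsilon^2)$ samples \cite{CDKS,DP}; see \cite{BGKV} for larger alphabets. Canonne, Diakonikolas, Kane and Stewart \cite{CDKS} extended this rate to binary networks of known structure and bounded in-degree, provided the target is \emph{balanced}. This means that its conditional probabilities, and the probabilities of all parent configurations, are bounded below. Without such an assumption, Daskalakis and Pan \cite{DP} obtained $\tilde O(n/\epsilon^2)$ samples for bounded alphabets. We know of no earlier bound sublinear in $n$ that covers all Markov chains, classical or quantum.

\subsection{Our results}

We study the following question.

\vspace{1mm}
\emph{Let $\sigma$ be a known and $\rho$ an unknown quantum Markov chain on $\cH_1\ten\cdots\ten\cH_n$. In the worst case over $\sigma$, how many copies of $\rho$ are needed to decide, with probability $2/3$, whether $\rho=\sigma$ or their infidelity is at least $\delta$ (or their trace distance is at least $\epsilon$)?}
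\vspace{1mm}

Certifying the marginals one by one cannot give a sublinear answer. A product of pair states can be $\delta$-far from $\sigma$ while each of its pair marginals is $O(\delta/n)$-close. With $o(n/\delta)$ copies no individual marginal can then be told from its target, and evidence has to be pooled along the chain. Pooling meets two obstacles. A chain need not mix, so the local statistics can be strongly correlated. Also, a rare local configuration may owe most of its probability under $\sigma$ to a few long-lived trajectories that are absent from $\rho$. A $\chi^2$ statistic then gives that configuration far too little weight.

Our main theorem says that neither obstacle costs more than a constant factor.

\begin{thm}\label{main}
Let $n\ge2$, $d_i=\dim\cH_i\ge2$ and $m=\sum_{i=1}^{n-1}d_i^2d_{i+1}^2$. The sample complexity of quantum Markov chain certification is $\Theta(\sqrt m/\delta)$ for infidelity $\delta\le1/800$, and $\Theta(\sqrt m/\epsilon^2)$ for trace distance $\epsilon\le1/20$.
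\end{thm}

The case $n=2$ recovers general state certification \cite{BOW}, and the case $n=3$ recovers the result of \cite{GY}. For $d$-level systems the answer is $\Theta(d^2\sqrt n/\delta)$. This settles the question of \cite{Bluhm} for commuting nearest-neighbour Hamiltonians on a line, in the worst case over all temperatures.

The test in Theorem~\ref{main} is an explicit joint measurement. When the local dimension is bounded, joint measurements are not needed.

\begin{thm}\label{main-2}
If $d_i\le d$ for all $i$, then $O(d^{9/2}\sqrt n/\delta)$ copies suffice for certification, with each copy measured separately in disjoint blocks of at most three neighbouring sites. The measurements do not depend on outcomes from other copies or other blocks.
\end{thm}

\begin{thm}\label{main-3}
Let $n,d\ge2$. For classical Markov chains on $\{1,\dots,d\}^n$ with arbitrary site-dependent transition matrices, identity testing takes $\Theta(d\sqrt n/\delta)$ independent samples for squared Hellinger distance $\delta\le1/800$, and $\Theta(d\sqrt n/\epsilon^2)$ samples for total variation distance $\epsilon\le1/20$.
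\end{thm}

The same tools answer a question about two known chains.

\vspace{1mm}
\emph{How much of the distance between two quantum Markov chains is visible to local measurements?}
\vspace{1mm}

For general states the answer can be almost none, a phenomenon known as data hiding \cite{DLT}. For Markov chains it is a fixed fraction.

\begin{thm}\label{main-4}
There is a universal $c>0$ with the following property. For any quantum Markov chains $\rho,\sigma$ on the same sites, there is an adaptive left-to-right sequence of projective measurements, on disjoint single sites and neighbouring pairs, whose outcome distributions $P,Q$ satisfy
\[
1-\sum_y\sqrt{P(y)Q(y)}\ \ge\ c\,\bigl(1-F(\rho,\sigma)\bigr).
\]
\end{thm}

Section~\ref{sec:petz} shows that the errors of composed Petz maps add in squares, and that a set of trajectories of small total probability may be ignored. Section~\ref{sec:test} constructs the test and proves that acceptance yields exactly such a bound. Sections~\ref{sec:cert} and~\ref{sec:hide} deduce the four theorems.

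Several ingredients have precedents. Comparing Petz maps through square roots in Hilbert--Schmidt norm is the method of \cite{GY}. Theorem~\ref{petz} is a quantum counterpart of the classical Hellinger chain rules in \cite{Jayram,DP,FHQR}. On a single block our statistic is modelled on the $\chi^2$ observable of \cite{BOW}, and classical tests that sum conditional deviations appear in \cite{CDKS}. Other borrowed ideas are credited where they are used.

\section{Preliminaries}

\subsection{Notation}

All spaces are finite-dimensional. We set $\cH_i=\mathbb C$ for integers $i\notin\{1,\dots,n\}$. Subscripts denote marginals, as in $\rho_{i,i+1}$ and $\rho_{\le i}$. Operators are extended by the identity when needed, and inverses are taken on supports. If $J$ is an interval of sites and $Y\ge0$ acts to the left of $J$, the \emph{conditioned marginal} is
\[
\rho^Y_J=\tr_{J^c}(Y\rho)\ \ge0 .
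\]
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the norm of $\langle X,Y\rangle=\tr X^\dagger Y$. Thus $\langle\eta,O\eta\rangle=\tr(\eta\eta^\dagger O)$. Commuting observables are treated as classical random variables, and $\one[\cdot]$ is the projector of an event.

The notation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$. We often use that $x\lesssim\gamma+\sqrt{\gamma x}$ implies $x\lesssim\gamma$.

\subsection{Norms and fidelity}

For $\tau,\nu\ge0$, not necessarily normalized, the fidelity and the Bures distance are
\[
F(\tau,\nu)=\|\tau^{1/2}\nu^{1/2}\|_1,\qquad B(\tau,\nu)^2=\tr\tau+\tr\nu-2F(\tau,\nu).
\]
For states, the infidelity is $1-F$, and the trace distance satisfies
\begin{equation}\label{eq:fvg}
\tfrac12\|\rho-\sigma\|_1\le\sqrt{2(1-F(\rho,\sigma))}.
\end{equation}
For distributions, $1-F$ is the squared Hellinger distance. Part (a) of the next lemma is standard, (b) follows from (a) and \cite{AY}, and (c) is from \cite{FC}.

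\begin{lemma}\label{bures}
Let $\tau,\nu\ge0$.
\begin{itemize}
\item[(a)] $B(\tau,\nu)=\min\{\|X-Y\|_2:XX^\dagger=\tau,\ YY^\dagger=\nu\}$. It is a metric and does not increase under channels. In particular, $B(\sum_k\tau_k,\sum_k\nu_k)^2\le\sum_kB(\tau_k,\nu_k)^2$.
\item[(b)] $B(\tau,\nu)\le\|\tau^{1/2}-\nu^{1/2}\|_2\le\sqrt2\,B(\tau,\nu)$.
\item[(c)] In some orthonormal basis, the diagonal parts of $\tau$ and $\nu$ have fidelity $F(\tau,\nu)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{witness}
For $\tau,\nu\ge0$ there is a Hermitian $O$ in the unital algebra they generate, with $\|O\|\le1$ and
\[
\tr(\tau-\nu)O=\tr(\tau+\nu)O^2=\max_{Y=Y^\dagger}\bigl\{2\tr(\tau-\nu)Y-\tr(\tau+\nu)Y^2\bigr\}\ge B(\tau,\nu)^2 .
\]
\end{lemma}
\begin{proof}
Put $S=\tau+\nu$ and $O=2\int_0^\infty e^{-uS}(\tau-\nu)e^{-uS}du$. Since $-S\le\tau-\nu\le S$, the integral converges and $\|O\|\le1$. Also $SO+OS=2(\tau-\nu)$, so the expression in braces equals $\tr SO^2-\tr S(Y-O)^2$. This gives the equalities. Now restrict $Y$ to be diagonal in the basis of Lemma~\ref{bures}(c). If $a_x,b_x$ are the diagonal entries of $\tau,\nu$, the maximum is at least
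$\sum_x(a_x-b_x)^2/(a_x+b_x)\ge\sum_x(\sqrt{a_x}-\sqrt{b_x})^2=B(\tau,\nu)^2$.
\end{proof}

\subsection{Previous results}

\begin{lemma}[\cite{HJPW}]\label{structure}
Let $\rho$ be a quantum Markov chain and $i$ a site. There is an orthogonal decomposition $\cH_i=\bigoplus_\ell L_\ell\ten R_\ell$ such that
\[
\rho=\bigoplus_\ell\lambda_\ell\ten\omega_\ell ,
\]
where $\lambda_\ell\ge0$ acts on $\cH_{<i}\ten L_\ell$ and $\omega_\ell$ is a state on $R_\ell\ten\cH_{>i}$.
\end{lemma}

When $\lambda_\ell=0$ we choose $\omega_\ell=(I/\dim R_\ell)\ten\rho_{>i}$. At site $n$ we take a single summand with $R_\ell=\mathbb C$.

The next lemma is the usual consequence of the logarithmic Sobolev inequality for the unitary group.

\begin{lemma}[\cite{MM}]\label{haar}
There is a universal $C$ such that, if $f:U(D)\to\mathbb R$ is $L$-Lipschitz for $\|\cdot\|_2$ and has Haar mean zero, then $\E e^{sf}\le e^{Cs^2L^2/D}$ for all real $s$.
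\end{lemma}

We also use Doob's inequalities for a classical martingale $z_1,\dots,z_r$. They state that $\E\max_jz_j^2\le4\E z_r^2$ and $\Pr[\max_j|z_j|\ge a]\le\E|z_r|/a$.

\subsection{Labels}

A \emph{label} of $\rho$ at site $i$ is a projective measurement on site $i$ with three properties:
\begin{itemize}
\item it commutes with $\rho$;
\item each outcome has positive probability;
\item conditioned on any outcome, the state of the other sites is a product between $\cH_{<i}$ and $\cH_{>i}$.
\end{itemize}
A chain has a label at every site. Indeed, measure $\ell$ in Lemma~\ref{structure}, and merge the outcomes of probability zero into one of positive probability. The labels at any increasing sequence of sites form a classical Markov chain. Labels of two different chains at the same site need not commute.

\section{Continuity of composed Petz maps}\label{sec:petz}

In this section $\rho$ is a quantum Markov chain and $U_i=\rho_{i,i+1}^{1/2}\rho_i^{-1/2}$. Multiplication by $U_i$ turns an operator on the sites $\le i$ into an operator on the sites $\le i+1$. Each Hilbert--Schmidt norm is taken over the sites on which the operator is defined.

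\subsection{A useful lemma}

Use the decomposition of Lemma~\ref{structure} at site $i$. Let $\omega'_\ell$ and $\omega''_\ell$ be the marginals of $\omega_\ell$ on $R_\ell$ and on $R_\ell\ten\cH_{i+1}$.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(a)] $\|U_iX\|_2\le\|X\|_2$ for $X$ on site $i$, or on the sites $\le i$.
\item[(b)] $U_i\rho_{\le i}^{1/2}=\rho_{\le i+1}^{1/2}$. Also $U_i(\rho^Y_i)^{1/2}=(\rho^Y_{i,i+1})^{1/2}$ for every $Y\ge0$ on the sites $<i$.
\item[(c)] For $X$ on the sites $<i$, we have $U_iU_{i-1}X=\bigoplus_\ell X_\ell\ten(\omega''_\ell)^{1/2}$ for some $X_\ell$ on $\cH_{<i}\ten L_\ell$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) holds because $\tr_{i+1}U_i^\dagger U_i\le I$. Let $\Pi_\ell$ project onto the support of $\tr_{<i}\lambda_\ell$. Then $U_i=\bigoplus_\ell\Pi_\ell\ten(\omega''_\ell)^{1/2}(\omega'_\ell)^{-1/2}$, so
\[
U_i\Bigl(\bigoplus_\ell Z_\ell\ten(\omega'_\ell)^{1/2}\Bigr)=\bigoplus_\ell\Pi_\ell Z_\ell\ten(\omega''_\ell)^{1/2}.
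\]
Both $\rho_{\le i}^{1/2}$ and $(\rho^Y_i)^{1/2}$ have the form on the left, with $\Pi_\ell Z_\ell=Z_\ell$. This gives (b). The operator $\rho_{i-1,i}^{1/2}$ also has that form, and hence so does $U_{i-1}X$. This gives (c).
\end{proof}

\subsection{Continuity in terms of infidelity}

In the next theorem, $\theta^i$ should be thought of as a second state from which the trajectories that went wrong by site $i$ have been removed.

\begin{theorem}\label{petz}
Let $\theta^0\ge\theta^1\ge\dots\ge\theta^n\ge0$ be operators on the whole chain, with $\tr\theta^0=1$. Put $x_i=(\theta^i_{\le i})^{1/2}$ and $e_i=\|x_{i+1}-U_ix_i\|_2$. Then
\[
\|(\theta^n)^{1/2}-\rho^{1/2}\|_2^2\le32\sum_{i=0}^{n-1}e_i^2+2(1-\tr\theta^n).
\]
\end{theorem}
\begin{proof}
For $0\le i\le n$, use the decomposition at site $i$. Write $T^{\ell}$ for the $\ell$-th diagonal block of an operator $T$, and $\tr_>$ for the partial trace over $R_\ell\ten\cH_{>i}$. Define a space of operators, the orthogonal projection onto it, and a channel:
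\[
\cS_i=\Bigl\{\bigoplus_\ell X_\ell\ten\omega_\ell^{1/2}\Bigr\},\qquad
P_iT=\bigoplus_\ell\tr_>(T^\ell\omega_\ell^{1/2})\ten\omega_\ell^{1/2},\qquad
\cE_iT=\bigoplus_\ell\tr_>(T^\ell)\ten\omega_\ell .
\]
Then $\cS_0=\mathbb C\rho^{1/2}$, and $\cE_n$ is the identity. Each $\omega_\ell$ is obtained from $\rho$ by a completely positive map on the sites $\le i$. It therefore inherits the decomposition of $\rho$ at site $i+1$, with the same right-hand factors, and so $\cS_i\subseteq\cS_{i+1}$. Moreover, $\cE_iT$ is the image of $T_{\le i}$ under a channel, and $\cE_{i+1}$ preserves that marginal. Hence $\cE_i\cE_{i+1}=\cE_i$.

We claim that
\begin{equation}\label{eq:jensen}
P_i(\theta^{1/2})\le(\cE_i\theta)^{1/2}\qquad\text{for all }\theta\ge0 .
\end{equation}
Let $T=\theta^{1/2}$ and $X_\ell=\tr_>(T^\ell\omega_\ell^{1/2})\ge0$. Then
\[
0\le\tr_>\bigl[(T^\ell-X_\ell\ten\omega_\ell^{1/2})^2\bigr]=\tr_>\bigl[(T^\ell)^2\bigr]-X_\ell^2\le\tr_>\bigl[(T^2)^\ell\bigr]-X_\ell^2 .
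\]
The claim follows because the square root is operator monotone.

Set $\xi_i=(\cE_i\theta^i)^{1/2}\in\cS_i$, so that $\xi_0=\rho^{1/2}$ and $\xi_n=(\theta^n)^{1/2}$. The Hermitian operators $\mu_i=\xi_{i+1}-P_i\xi_{i+1}$ are orthogonal to each other and to $\xi_0$. By \eqref{eq:jensen}, $P_i\xi_{i+1}\le(\cE_i\theta^{i+1})^{1/2}\le\xi_i$. Summing over $i$ gives
\[
\xi_n\le\xi_0+\mu,\qquad\mu=\sum_{i=0}^{n-1}\mu_i .
\]
Take the inner product with $\xi_n\ge0$. This gives $\|\xi_n\|_2^2-\langle\xi_n,\xi_0\rangle\le\langle\xi_n-\xi_0,\mu\rangle$, and hence
\[
\|\xi_n-\xi_0\|_2^2\le2\|\xi_n-\xi_0\|_2\|\mu\|_2+1-\tr\theta^n .
\]
It follows that $\|\xi_n-\xi_0\|_2^2\le4\sum_i\|\mu_i\|_2^2+2(1-\tr\theta^n)$.

It remains to bound $\mu_i$. Put $y=U_iU_{i-1}x_{i-1}$, with the conventions $U_{-1}=x_{-1}=1$ and $e_{-1}=0$. By Lemma~\ref{basic}(a), $\|x_{i+1}-y\|_2\le e_i+e_{i-1}$. By Lemma~\ref{basic}(c), $yy^\dagger=\phi_{\le i+1}$ for an operator $\phi=\bigoplus_\ell X_\ell X_\ell^\dagger\ten\omega_\ell$. We have $\phi^{1/2}\in\cS_i\subseteq\cS_{i+1}$, so $\cE_{i+1}\phi=\phi$. Lemma~\ref{bures} now gives
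\[
\|\mu_i\|_2\le\|\xi_{i+1}-\phi^{1/2}\|_2\le\sqrt2\,B(\cE_{i+1}\theta^{i+1},\cE_{i+1}\phi)\le\sqrt2\,B(x_{i+1}^2,yy^\dagger)\le\sqrt2\,(e_i+e_{i-1}).
\]
Thus $\sum_i\|\mu_i\|_2^2\le8\sum_ie_i^2$.
\end{proof}

We will use the theorem in the following form. The two chains may be conditioned differently, and differently at each site.

\begin{cor}\label{local}
Let $\rho,\sigma$ be quantum Markov chains. For $1\le i\le n$, let $G_i$ be a projector on site $i$ that commutes with $\sigma$. Write $G_{<i}=\prod_{1\le j<i}G_j$ and $\kappa=1-\tr(\sigma G_1\cdots G_n)$. For $0\le i<n$, let $Y_i\ge0$ and $Y'_i\ge\frac12G_{<i}$ act on the sites $<i$. Then
\[
1-F(\rho,\sigma)\lesssim\kappa+\sum_{i=0}^{n-1}B\bigl(\rho^{Y_i}_{i,i+1},\sigma^{Y'_i}_{i,i+1}\bigr)^2 .
\]
\end{cor}
\begin{proof}
Apply Theorem~\ref{petz} to $\theta^i=\sigma G_{\le i}$, and let $V_i=\sigma_{i,i+1}^{1/2}\sigma_i^{-1/2}$. Then $x_i=\sigma_{\le i}^{1/2}G_{\le i}$ and $V_ix_i=\sigma_{\le i+1}^{1/2}G_{\le i}$. Hence $\sum_i\|x_{i+1}-V_ix_i\|_2^2=\kappa$.

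Fix $i$, and let $\tau,\nu$ be the two conditioned marginals in the statement. The operator $W=\tr_{i+1}(V_i-U_i)^\dagger(V_i-U_i)$ is positive and acts on site $i$. Therefore
\[
\|(V_i-U_i)x_i\|_2^2=\tr(W\sigma G_{\le i})\le\tr(W\sigma G_{<i})\le2\tr(W\nu_i)=2\|(V_i-U_i)\nu_i^{1/2}\|_2^2 .
\]
By Lemma~\ref{basic}(b),
\[
(V_i-U_i)\nu_i^{1/2}=(\nu^{1/2}-\tau^{1/2})+U_i(\tau_i^{1/2}-\nu_i^{1/2}).
\]
This has norm at most $2\sqrt2\,B(\tau,\nu)$, by Lemmas~\ref{bures} and~\ref{basic}(a). So $\sum_ie_i^2$ is at most a constant times the right side of the claim. Finally, $\|\sigma^{1/2}-(\theta^n)^{1/2}\|_2^2=\kappa$ and $2(1-F(\rho,\sigma))\le\|\sigma^{1/2}-\rho^{1/2}\|_2^2$.
\end{proof}

\section{Testing all marginals at once}\label{sec:test}

\subsection{A test for many means}

We cannot bound the variance of our statistic under the unknown state. The next lemma avoids the need to do so. In exchange, its conclusion concerns a slightly perturbed state $\rho'$.

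\begin{lemma}\label{means}
Let $t\ge2$, $M=t\sqrt q$ and $\gamma=\sqrt q/t$. Let $\sigma$ be a state, let $A_1,\dots,A_q$ be Hermitian, and let $N\ge0$. Assume that
\[
\tr\sigma A_a=0,\qquad\tr\sigma\Bigl(\sum_av_aA_a\Bigr)^2\le4\sum_av_a^2\quad(v\in\mathbb R^q),\qquad\sum_aA_a^2\le18M,\qquad\tr\sigma N\le2q .
\]
There is a test that accepts $\sigma^{\ten t}$ with probability at least $0.99$ and has the following property. If it accepts $\rho^{\ten t}$ with probability at least $3/4$, then there is a state $\rho'=\eta'\eta'^\dagger$ with
\[
\|\eta'-\rho^{1/2}\|_2^2\le2/t,\qquad\tr\rho'N\lesssim q,\qquad\sum_a(\tr\rho'A_a)^2\lesssim\gamma .
\]
\end{lemma}
\begin{proof}
Let $K=\sum_aA_a\ten A_a$. Since $\pm2K\le\sum_a(A_a^2\ten I+I\ten A_a^2)$, we have $\|K\|\le18M$. With superscripts indicating copies, define
\[
Z=\binom t2^{-1}\sum_{s<s'}K^{(s,s')},\qquad
\Gamma=\binom t2Z^2+\binom t2^{-1}\sum_{s<s'}\bigl(K^{(s,s')}\bigr)^2+\frac1t\sum_sN^{(s)} .
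\]
The test measures $\Gamma$ and accepts if the outcome is at most $3400q$.

Under $\sigma^{\ten t}$, the cross terms of $Z^2$ have mean zero, because some copy carries a single factor $A_a$. Also
\[
\tr\sigma^{\ten2}K^2=\sum_{a,b}\Re\bigl[(\tr\sigma A_aA_b)^2\bigr]\le\sum_{a,b}(\Re\tr\sigma A_aA_b)^2\le16q .
\]
So $\Gamma\ge0$ has mean at most $34q$, and Markov's inequality gives the first claim.

Now suppose $\rho^{\ten t}$ is accepted with probability at least $3/4$. Regard $\eta=\rho^{1/2}$ as a unit vector, on which operators act by left multiplication. Apply the accepting projector to $\eta^{\ten t}$ and normalize. The result is a permutation-symmetric unit vector $\Psi$ with $\langle\eta^{\ten t},\Psi\rangle\ge\cos\frac\pi6$ and $\langle\Psi,\Gamma\Psi\rangle\lesssim q$. By symmetry,
\begin{equation}\label{eq:psi}
\|Z\Psi\|_2\lesssim\gamma,\qquad\|K^{(1,2)}\Psi\|_2\lesssim\sqrt q,\qquad\langle\Psi,N^{(1)}\Psi\rangle\lesssim q .
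\end{equation}

Choose a unit vector $\eta'$ that maximizes the modulus of $c=\langle\eta'^{\ten t},\Psi\rangle$, with its phase chosen so that $\langle\eta',\eta\rangle\ge0$. The rays of $\eta^{\ten t}$ and $\eta'^{\ten t}$ are both within angle $\pi/6$ of $\Psi$. Hence $\langle\eta',\eta\rangle^t\ge\frac12$, which gives $\|\eta'-\eta\|_2^2\le2/t$.

Differentiating at the maximum shows that $\langle u\ten\eta'^{\ten(t-1)},\Psi\rangle=0$ for all $u\perp\eta'$. (This is the observation behind the generalized Schmidt decomposition \cite{CHS}.) So contracting the last $t-1$ factors of $\Psi$ with $\eta'$ gives $c\eta'$, and contracting the last $t-2$ factors gives
\[
\Phi=c\,\eta'\ten\eta'+e,\qquad e\in(\eta'^\perp)^{\ten2}.
\]
The $\binom t2$ placements of $e$ among factors $\eta'$ are orthogonal components of $\Psi$. Thus $\|e\|_2\le2/t$.

Contraction does not increase norms. So \eqref{eq:psi} gives $|c|^2\tr\rho'N\lesssim q$ and $\|K\Phi\|_2\lesssim\sqrt q$. By symmetry, $|\langle\eta'\ten\eta',K\Phi\rangle|=|\langle\eta'^{\ten t},Z\Psi\rangle|\lesssim\gamma$. Therefore
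\begin{align*}
|c|^2\sum_a(\tr\rho'A_a)^2&=\langle\Phi-e,K(\Phi-e)\rangle\\
&=\langle c\,\eta'\ten\eta',K\Phi\rangle-\langle K\Phi,e\rangle+\langle e,Ke\rangle
\ \lesssim\ \gamma+\frac{\sqrt q}t+\frac M{t^2}=3\gamma .
\end{align*}
Since $|c|^2\ge3/4$, the lemma follows.
\end{proof}

\subsection{The block test}

A \emph{block system} for a quantum Markov chain $\sigma$ consists of the following data.
\begin{itemize}
\item Intervals $J_1<\dots<J_r$ of sites, with at least one site between consecutive intervals.
\item For each $j$, a label $k_j$ of $\sigma$ at one site of $J_j$. We let $k_0$ be a constant.
\item For each $j$, a unital $*$-algebra $\cA_j$ on $J_j$ that contains the projectors of $k_j$. It is either the full matrix algebra or commutative.
\end{itemize}
Let $\cC_j$ be the algebra of functions of $(k_{j-1},k_j)$. For $t\ge2$ put
\[
q=\sum_{j=1}^r(\dim\cA_j+\dim\cC_j),\qquad M=t\sqrt q,\qquad\gamma=\frac{\sqrt q}t=\frac qM .
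\]
For $\tau,\nu\ge0$ on $J_j$, let $B_j(\tau,\nu)=B(\tau,\nu)$ if $\cA_j$ is full. If $\cA_j$ is commutative, let $B_j(\tau,\nu)$ be the Bures distance between the weights that $\tau$ and $\nu$ give to its minimal projectors.

\begin{theorem}\label{block}
There is a test that accepts $\sigma^{\ten t}$ with probability at least $0.99$ and has the following property. Suppose $\rho$ is a quantum Markov chain and $\rho^{\ten t}$ is accepted with probability at least $3/4$. Then there are projectors $G_j=G_j(k_j)$ with $G_0=I$, operators $Y_j\ge0$ acting to the left of $J_j$, and functions $Y'_j(k_{j-1})\ge\frac12G_{j-1}$, such that
\[
1-\tr(\sigma G_1\cdots G_r)\lesssim\gamma,\qquad\sum_{j=1}^rB_j\bigl(\rho^{Y_j}_{J_j},\sigma^{Y'_j}_{J_j}\bigr)^2\lesssim\gamma .
\]
If every $\cA_j$ is commutative, the test only measures these algebras on each copy and processes the outcomes classically.
\end{theorem}

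The rest of this section proves Theorem~\ref{block}. We first construct observables for Lemma~\ref{means}.

\paragraph{Normalization.}
Let $\cD$ be one of the algebras $\cA_j,\cC_j$. Let $\overline{\tr}$ be the tracial state of $\cD$ that gives equal weight to all minimal projectors. On Hermitian elements of $\cD$ define a Euclidean norm by
\[
\|O\|_\sigma^2=\tr\sigma O^2+\frac{\dim\cD}M\,\overline{\tr}\,O^2 .
\]
A \emph{family} $(O_j)$ means a choice of Hermitian $O_j\in\cA_j$ for all $j$, or of Hermitian $O_j\in\cC_j$ for all $j$. Every family with $\|O_j\|\le1$ satisfies
\begin{equation}\label{eq:reg}
\sum_j\|O_j\|_\sigma^2\le\gamma+\sum_j\tr\sigma O_j^2 .
\end{equation}

Choose an orthonormal basis $\{O_a\}$ for $\|\cdot\|_\sigma$. The operator $N_\cD=\sum_aO_a^2$ does not depend on this choice. If $\cD$ is commutative with minimal projectors $Q_x$, then
\[
N_\cD=\sum_x\frac{Q_x}{\tr\sigma Q_x+1/M}.
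\]
If $\cD$ is the algebra of all $D\times D$ matrices, write $\sigma_{J_j}+(D/M)I=\sum_xs_x|x\rangle\langle x|$. The basis of Hermitian matrix units then gives
\[
N_\cD=\sum_{x,y}\frac2{s_x+s_y}\,|x\rangle\langle x| .
\]
In both cases $N_\cD\le M$, $\tr\sigma N_\cD\le\dim\cD$, and $N_\cD$ commutes with all the labels $k_j$. Completing $O/\|O\|_\sigma$ to a basis shows that $O^2\le\|O\|_\sigma^2N_\cD$. Hence
\begin{equation}\label{eq:dom}
\pm O\le\|O\|_\sigma N_\cD^{1/2}.
\end{equation}

\paragraph{Centering.}
For $O$ in $\cA_j$ or $\cC_j$, let $\E_jO$ be its conditional mean under $\sigma$ given $k_{j-1}$, and put $\widehat O=O-\E_jO$. Then $\widehat O^2\le2O^2+2\E_j(O^2)$ and $\tr\sigma\widehat O^2\le\|O\|_\sigma^2$. Because $k_{j-1}$ is a label,
\begin{equation}\label{eq:orth}
\tr(\sigma Y\widehat O)=0\qquad\text{for every $Y$ acting on }J_1,\dots,J_{j-2}.
\end{equation}

\paragraph{Stopping.}
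Define
\[
N_j=\sum_{\cD\in\{\cA_j,\cC_j\}}(N_\cD+\E_jN_\cD),\qquad N=\sum_{j=1}^rN_j,\qquad X_j=\one\Bigl[\sum_{l\le j-2}N_l\le M\Bigr]\quad(1\le j\le r+1).
\]
These operators commute with each other and with the labels $k_j$. The projectors $X_j$ decrease from $X_1=I$, and $X_j$ acts on $J_1,\dots,J_{j-2}$. Since $N_j\le4M$, we have $\sum_jX_jN_j\le9M$. By Cauchy--Schwarz, every family satisfies
\begin{equation}\label{eq:stop}
\sum_jX_j\|O_j\|_\sigma N_j^{1/2}\le3\sqrt M\Bigl(\sum_j\|O_j\|_\sigma^2\Bigr)^{1/2}.
\end{equation}

\paragraph{The test.}
Apply Lemma~\ref{means} to $N$ and the $q$ observables $X_j\widehat O_a$, where $O_a$ runs over the bases of $\cA_j$ and $\cC_j$. We check the hypotheses. The means vanish by \eqref{eq:orth}. The squares sum to at most $2\sum_jX_jN_j\le18M$, and $\tr\sigma N\le2q$. By \eqref{eq:orth}, observables whose indices $j$ differ by at least two are uncorrelated under $\sigma$. Also $\tr\sigma(X_j\widehat O)^2\le\|O\|_\sigma^2$. Splitting a linear combination into four parts, by the parity of $j$ and the type of algebra, gives the variance bound.

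If every $\cA_j$ is commutative, all these observables lie in the commutative algebra $\bigotimes_j\cA_j$. This proves the last sentence of Theorem~\ref{block}.

From now on, let $\rho$ be a chain accepted with probability at least $3/4$. Put $\eta=\rho^{1/2}$, and take $\eta',\rho'$ from Lemma~\ref{means}. Since $I-X_{r+1}\le N/M$, the lemma gives
\begin{equation}\label{eq:alive}
\|\eta'-\eta\|_2^2\le2/t,\qquad\tr\rho'(I-X_{r+1})\lesssim\gamma ,
\end{equation}
and, for every family,
\begin{equation}\label{eq:pass}
\Bigl|\sum_j\tr(\rho'X_j\widehat O_j)\Bigr|\lesssim\sqrt\gamma\,\Bigl(\sum_j\|O_j\|_\sigma^2\Bigr)^{1/2}.
\end{equation}

\subsection{Labels that are too rare}

In this subsection, $\E$ and $\Pr$ refer to the classical Markov chain $k_0,\dots,k_r$ under $\sigma$. Define functions $\beta_j$ of $k_j$ by
\[
\beta_j(k)=\frac{\tr(\rho'X_{j+1}\one[k_j=k])}{\Pr[k_j=k]},\qquad0\le j\le r .
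\]
Then $\beta_j\ge0$ and $\beta_0=1$. For $O$ in $\cA_j$ or $\cC_j$,
\begin{equation}\label{eq:beta}
\tr(\rho'X_j\widehat O)=\tr(\rho'X_jO)-\tr(\sigma\beta_{j-1}O).
\end{equation}

The test says little about what follows a label value with small $\beta_j$. We cut such values out, sharply and smoothly, by
\[
G_j=\one[\beta_j\ge\tfrac12],\qquad h_j=\min\{1,(4\beta_j-1)_+\}.
\]
The next lemma shows that the smooth cutoff hardly changes along the chain, and that a typical trajectory is never cut.

\begin{lemma}\label{rare}
\begin{itemize}
\item[(a)] $\sum_j\E\,(1+\beta_{j-1})(h_j-h_{j-1})^2\lesssim\gamma$.
\item[(b)] $\sum_j\tr\rho X_j(h_j-h_{j-1})^2\lesssim\gamma$.
\item[(c)] $1-\tr(\sigma G_1\cdots G_r)\lesssim\gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $g_j$ be any functions of $k_j$ with values in $[0,1]$. By the definition of $\beta_j$,
\[
0\le\tr(\rho'X_jg_j)-\E\beta_jg_j\le\tr\rho'(X_j-X_{j+1}).
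\]
By \eqref{eq:alive}, the right sides sum to $O(\gamma)$. Apply \eqref{eq:pass} to the family $\widehat g_j\in\cC_j$, and use \eqref{eq:reg} and \eqref{eq:beta}. We obtain
\begin{equation}\label{eq:labels}
\Bigl|\sum_{j=1}^r\E\,(\beta_j-\beta_{j-1})g_j\Bigr|\lesssim\gamma+\Bigl(\gamma\sum_{j=1}^r\E\,\widehat g_j^{\,2}\Bigr)^{1/2}.
\end{equation}

(a) Take $g_j=(1-\beta_j)_+$, so that $g_0=0$. Pointwise,
\[
\max\{1,\beta_{j-1}\}(g_j-g_{j-1})^2\le g_{j-1}^2-g_j^2-2(\beta_j-\beta_{j-1})g_j .
\]
This is an equality unless $\beta_j<1<\beta_{j-1}$. In that case it reads $\beta_{j-1}g_j^2\le g_j^2+2(\beta_{j-1}-1)g_j$, which holds because $g_j\le1$.

Let $S$ be the sum over $j$ of the means of the left side. The terms $g_{j-1}^2-g_j^2$ sum to $-g_r^2\le0$. Also $\E\widehat g_j^{\,2}\le\E(g_j-g_{j-1})^2$, since the conditional mean is the best predictor. So \eqref{eq:labels} gives $S\lesssim\gamma+\sqrt{\gamma S}$, and $S\lesssim\gamma$. Part (a) follows from $|h_j-h_{j-1}|\le4|g_j-g_{j-1}|$.

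(b) Let $f_j=(h_j-h_{j-1})^2\in\cC_j$ and $T=\sum_jX_jf_j\ge0$. By (a) and \eqref{eq:reg}, $\sum_j\|f_j\|_\sigma^2\lesssim\gamma$. Then \eqref{eq:pass}, \eqref{eq:beta} and (a) give $\tr\rho'T\lesssim\gamma$. By \eqref{eq:dom} and \eqref{eq:stop}, $\|T\|\lesssim\sqrt{M\gamma}=\sqrt q$. Hence
\[
\tr\rho T\le2\tr\rho'T+2\|T\|\,\|\eta-\eta'\|_2^2\lesssim\gamma .
\]

(c) We use the last-visit decomposition, familiar from the potential theory of Markov chains (compare \cite{BPP}). Let
\[
u_j=\Pr\bigl[\beta_l<\tfrac12\text{ for some }l\in\{j,\dots,r\}\bigm|k_j\bigr],\qquad u_{r+1}=0 .
\]
The quantity to be bounded is $p=u_0$. Put $a_j=u_j-\E[u_{j+1}|k_j]$. By the Markov property, $a_j$ is the conditional probability that $j$ is the last index with $\beta_j<\frac12$. So $a_j\ge0$, $a_j$ vanishes where $\beta_j\ge\frac12$, and $\sum_{j=0}^r\E a_j=p$. Summation by parts gives
\[
\sum_{j=1}^r\E\,(\beta_j-\beta_{j-1})u_j=\sum_{j=0}^r\E\beta_ja_j-p\le-\frac p2 .
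\]
On the other hand, since $u_r=a_r$,
\[
\sum_{j=1}^r\E\widehat u_j^{\,2}=\sum_{j=1}^r\E\bigl[u_j^2-(u_{j-1}-a_{j-1})^2\bigr]\le\E u_r^2+2\sum_{j=0}^{r-1}\E a_j\le2p .
\]
Now \eqref{eq:labels} gives $p\lesssim\gamma+\sqrt{\gamma p}$, so $p\lesssim\gamma$.
\end{proof}

\subsection{Returning to the unknown chain}

The state $\rho'$ need not be a Markov chain. We show that it can be replaced by $\rho$ itself, with bounded weights that depend only on earlier sites.

\begin{lemma}\label{weights}
There are operators $w_j$, acting to the left of $J_j$ and commuting with $k_{j-1}$, such that $\frac12X_j\le w_j\le\frac32X_j$ and, for all Hermitian $O_j\in\cA_j$,
\[
\Bigl|\sum_j\tr(\rho'X_jO_j)-\sum_j\tr(\rho w_jO_j)\Bigr|\lesssim\sqrt\gamma\,\Bigl(\sum_j\|O_j\|_\sigma^2+\sum_j\tr\rho X_jO_j^2\Bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\ell_j$ be a label of $\rho$ at the site just before $J_j$. This site lies in no block. Let $\cF_j$ be the algebra generated by $\ell_1,\dots,\ell_j$ and by $k_l,N_l$ for $l<j$. These algebras are commutative and increasing, and $X_j\in\cF_j$.

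Put $\varphi=\eta'-\eta$. Project $2\varphi$ onto the real subspace $\{Y\eta:Y=Y^\dagger\in\cF_j\}$, orthogonally for $\Re\langle\cdot,\cdot\rangle$, and write the result as $z_j\eta$. Then
\[
\tr(\rho z_jY)=2\Re\langle\varphi,Y\eta\rangle\qquad\text{for Hermitian }Y\in\cF_j .
\]
Under $\rho$, the $z_j$ form a classical martingale with $\tr\rho z_j^2\le4\|\varphi\|_2^2\le8/t$. By Doob's inequality, $z_*=\max_j|z_j|$ satisfies $\tr\rho z_*^2\le32/t$. Define
\[
w_j=X_j\bigl(1+z_j\one[|z_j|\le\tfrac12]\bigr).
\]

Let $A=\sum_jX_jO_j$, and let $R$ be the left side of \eqref{eq:stop}. By \eqref{eq:dom}, $\pm A\le R$. Therefore
\[
\tr\rho'A=\tr\rho A+2\Re\langle\varphi,A\eta\rangle+O(\|R\|/t).
\]
Let $\overline O_j\in\cF_j$ be the conditional mean of $O_j$ under $\rho$ given $\ell_j$. Then $\tr\rho Y(O_j-\overline O_j)=0$ for every $Y$ in the algebra generated by $\ell_j$ and all operators to the left of its site. So the vectors $X_j(O_j-\overline O_j)\eta$ are orthogonal, with squared norms at most $\tr\rho X_jO_j^2$. Also
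\[
2\Re\langle\varphi,X_j\overline O_j\eta\rangle=\tr(\rho z_jX_j\overline O_j)=\tr(\rho z_jX_jO_j).
\]
It follows that
\[
2\Re\langle\varphi,A\eta\rangle=\sum_j\tr(\rho z_jX_jO_j)+O\Bigl(t^{-1/2}\Bigl(\sum_j\tr\rho X_jO_j^2\Bigr)^{1/2}\Bigr).
\]

Finally we remove the large values of $z_j$. The operator $z_j$ acts to the left of $J_j$, and $|z_j|\one[|z_j|>\frac12]\le2z_j^2$. By \eqref{eq:dom},
\[
\Bigl|\sum_j\tr\bigl(\rho z_j\one[|z_j|>\tfrac12]X_jO_j\bigr)\Bigr|\le2\sum_j\|O_j\|_\sigma\tr\bigl(\rho z_j^2X_jN_{\cA_j}^{1/2}\bigr)\le2\tr(\rho z_*^2R)\lesssim\frac{\|R\|}t .
\]
In the second inequality all the observables commute. The lemma follows from \eqref{eq:stop}, since $\sqrt M/t=\sqrt\gamma$ and $1/t\le\gamma$.
\end{proof}

\subsection{Closeness of the conditioned marginals}

\begin{proof}[Proof of Theorem~\ref{block}]
The bound on the projectors $G_j$ is Lemma~\ref{rare}(c). Set
\[
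Y_j=w_jh_{j-1}^2,\qquad Y'_j=\beta_{j-1}h_{j-1}^2\ge\tfrac12G_{j-1},\qquad\tau_j=\rho_{J_j}^{Y_j},\qquad\nu_j=\sigma_{J_j}^{Y'_j}.
\]
Apply Lemma~\ref{witness} to $\tau_j,\nu_j$, or to their outcome weights if $\cA_j$ is commutative. We obtain Hermitian $O_j\in\cA_j$ with $\|O_j\|\le1$ and
\[
\Delta:=\sum_j\tr(\tau_j-\nu_j)O_j=\sum_j\tr(\tau_j+\nu_j)O_j^2\ge\sum_jB_j(\tau_j,\nu_j)^2 .
\]
We must show that $\Delta\lesssim\gamma$.

The observable $h_{j-1}^2O_j$ is not among those tested, but $\widetilde O_j=h_jO_jh_j\in\cA_j$ is. We use Lemma~\ref{rare} to exchange the two. For any vector $\zeta$, put $a=\|O_jh_{j-1}\zeta\|_2$ and $b=\|(h_j-h_{j-1})\zeta\|_2$. Then
\begin{equation}\label{eq:swap}
\bigl|\langle\zeta,(\widetilde O_j-h_{j-1}^2O_j)\zeta\rangle\bigr|\le2ab+b^2,\qquad\|\widetilde O_j\zeta\|_2\le a+b .
\end{equation}
We use three choices: $\zeta=w_j^{1/2}\rho^{1/2}$, $\zeta=\beta_{j-1}^{1/2}\sigma^{1/2}$ and $\zeta=\sigma^{1/2}$. In each case the values $b^2$ sum over $j$ to $O(\gamma)$, by Lemma~\ref{rare}(a,b). In the first two cases the values $a^2$ sum to at most $\Delta$. In the third they sum to at most $4\Delta$, because $h_{j-1}^2\le4\beta_{j-1}h_{j-1}^2$.

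The second inequality in \eqref{eq:swap}, together with \eqref{eq:reg} and $X_j\le2w_j$, gives
\[
\sum_j\|\widetilde O_j\|_\sigma^2+\sum_j\tr\rho X_j\widetilde O_j^2\lesssim\Delta+\gamma .
\]
Write $\approx$ for equality up to $O(\gamma+\sqrt{\gamma\Delta})$. Then
\[
\sum_j\tr\tau_jO_j\approx\sum_j\tr\rho w_j\widetilde O_j\approx\sum_j\tr\rho'X_j\widetilde O_j\approx\sum_j\tr\sigma\beta_{j-1}\widetilde O_j\approx\sum_j\tr\nu_jO_j .
\]
The first and last steps use \eqref{eq:swap}. The second is Lemma~\ref{weights}, and the third is \eqref{eq:pass} with \eqref{eq:beta}. Hence $\Delta\lesssim\gamma+\sqrt{\gamma\Delta}$, and $\Delta\lesssim\gamma$.
\end{proof}

\section{Certification of quantum Markov chains}\label{sec:cert}

By \eqref{eq:fvg}, a tester for infidelity $\epsilon^2/2$ is also a tester for trace distance $\epsilon$. It is therefore enough to prove upper bounds for infidelity and lower bounds for trace distance.

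\subsection{Joint measurements}

\noindent\textbf{Theorem \ref{main}.} With $m=\sum_{i=1}^{n-1}d_i^2d_{i+1}^2$, certification takes $\Theta(\sqrt m/\delta)$ copies for $\delta\le1/800$ and $\Theta(\sqrt m/\epsilon^2)$ copies for $\epsilon\le1/20$.

\begin{proof}
For the upper bound, take $t=\lceil C\sqrt m/\delta\rceil$ with $C$ a large constant, and use the following tester.
\begin{itemize}
\item For each residue class modulo $3$, form a block system from the pairs $\{i,i+1\}$ with $0\le i<n$ in that class. Use a label at site $i$ and the full matrix algebra.
\item Run each of the three block tests a large constant number of times, on $t$ fresh copies each time.
\item Report $\rho=\sigma$ if each test accepts in at least $7/8$ of its runs.
\end{itemize}
Each system has $q\le\sum_{i=0}^{n-1}(d_i^2d_{i+1}^2+d_{i-3}d_i)\lesssim m$. If $\rho=\sigma$, each run accepts with probability at least $0.99$.

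Suppose all three tests accept $\rho$ with probability at least $3/4$. Theorem~\ref{block} supplies projectors on distinct sites, all commuting with $\sigma$. By a union bound, their product has $\kappa\lesssim\sqrt m/t$. For large $C$ we have $\kappa<1$, so a projector on a trivial site equals $1$. On sites that received no projector, use the identity. The theorem also supplies operators $Y,Y'$ for every pair $\{i,i+1\}$, and they satisfy the hypotheses of Corollary~\ref{local}. Hence $1-F(\rho,\sigma)\lesssim\sqrt m/t$, which gives $1-F(\rho,\sigma)<\delta$ for large $C$.

So a $\delta$-far chain is accepted by one of the three tests with probability below $3/4$, and the repetitions detect this.

The lower bound is a product of the ensembles of \cite{Pan,OW15}, analysed by the usual second-moment method. Among the even pairs and the odd pairs $e=\{i,i+1\}$ with $1\le i<n$, choose the collection $\mathcal P$ for which $m_0=\sum_{e\in\mathcal P}D_e^2\ge m/2$. Here $D_e=d_id_{i+1}\ge4$. Put $a_e=D_e/\sqrt{m_0}$, so that $\sum_ea_e^2=1$, and put $\alpha=10\epsilon\le\frac12$.

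Let $S_e$ be independent Haar-random conjugates of a matrix with $\lfloor D_e/2\rfloor$ eigenvalues $+1$, as many eigenvalues $-1$, and at most one eigenvalue $0$. Let $\sigma$ be maximally mixed, and let
\[
\rho=\bigotimes_{e\in\mathcal P}\frac{I+\alpha a_eS_e}{D_e},
\]
with uncovered sites maximally mixed. Both states are quantum Markov chains.

Every such $\rho$ is far from $\sigma$. To see this, put $H=\sum_ea_eS_e$ and $c_e=\tr S_e^2/D_e\in[\frac45,1]$. Then $\tr(\sigma\sin H)=0$, while
\[
\tr\rho\,e^{\mathrm iH}=\prod_e\bigl(1-c_e+c_e\cos a_e+\mathrm i\,\alpha c_ea_e\sin a_e\bigr).
\]
Each factor has real part in $[1-a_e^2/2,1]$ and imaginary part in $[\frac23\alpha a_e^2,\alpha a_e^2]$. So the product has modulus at least $\frac12$ and argument in $[\alpha/2,2\alpha]$. Thus $\|\rho-\sigma\|_1\ge\frac12\sin\frac\alpha2\ge\alpha/5=2\epsilon$.

Let $\Omega=\E\rho^{\ten t}$, and let $S'_e$ be independent copies of $S_e$. By Cauchy--Schwarz,
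\[
1+\|\Omega-\sigma^{\ten t}\|_1^2\le\Bigl(\prod_id_i\Bigr)^t\tr\Omega^2=\prod_e\E\Bigl(1+\frac{\alpha^2a_e^2}{D_e}\tr S_eS'_e\Bigr)^t\le\prod_e\E\exp\Bigl(\frac{t\alpha^2a_e^2}{D_e}\tr S_eS'_e\Bigr).
\]
The function $U\mapsto\tr(S_eUS'_eU^\dagger)$ has Haar mean zero and is $2\sqrt{D_e}$-Lipschitz. By Lemma~\ref{haar}, the last product is at most
\[
\exp\Bigl(O\Bigl(t^2\alpha^4\sum_ea_e^4/D_e^2\Bigr)\Bigr)=\exp\bigl(O(t^2\alpha^4/m_0)\bigr).
\]
A successful tester requires $\|\Omega-\sigma^{\ten t}\|_1\ge2/3$. Hence $t\gtrsim\sqrt m/\epsilon^2$.
\end{proof}

\subsection{Single-copy measurements}

We use bases built from matchings of eigenvectors, a device also used in \cite{FO}.

\begin{lemma}\label{bases}
For every state $\omega$ on $\mathbb C^D$ there are orthonormal bases, indexed by $b=0,\dots,2D$, with the following property. For every $\tau\ge0$ and every nonnegative multiple $\nu$ of $\omega$,
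\[
B(\tau,\nu)^2\le8\sum_bB(\tau^b,\nu^b)^2,
\]
where $\tau^b$ is the diagonal part of $\tau$ in basis $b$.
\end{lemma}
\begin{proof}
Basis $0$ is an eigenbasis $\{|x\rangle\}$ of $\omega$. Split the pairs $x<y$ into $D$ matchings according to $x+y$ modulo $D$. Each matching gives two bases. In one, every matched pair is replaced by $(|x\rangle\pm|y\rangle)/\sqrt2$. In the other, it is replaced by $(|x\rangle\pm\mathrm i|y\rangle)/\sqrt2$.

By Lemma~\ref{witness},
\[
B(\tau,\tau^0)^2\le\max_{Y=Y^\dagger}\bigl\{2\tr(\tau-\tau^0)Y-\tr\tau^0Y^2\bigr\}=4\sum_{x<y}\frac{|\tau_{xy}|^2}{\tau_{xx}+\tau_{yy}},
\]
where $0/0=0$. Fix $x<y$ and put $a=(\tau_{xx}+\tau_{yy})/2$. In each of the two bases for this pair, $\nu$ gives equal weights to the two new vectors, while $\tau$ gives weights $a\pm u$. Here $u$ is the real or the imaginary part of $\tau_{xy}$. The contribution to $B(\tau^b,\nu^b)^2$ is at least $\frac12(\sqrt{a+u}-\sqrt{a-u})^2\ge u^2/(2a)$.

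Therefore $B(\tau,\tau^0)^2\le4\sum_{b\ge1}B(\tau^b,\nu^b)^2$. Since $\nu^0=\nu$, the triangle inequality completes the proof.
\end{proof}

\noindent\textbf{Theorem \ref{main-2}.} If $d_i\le d$, then $O(d^{9/2}\sqrt n/\delta)$ copies suffice, each measured separately in disjoint blocks of at most three sites.

\begin{proof}
For each residue class modulo $4$, take the blocks $\{i-1,i,i+1\}$ with $0\le i<n$ in that class. Measure each block as follows.
\begin{itemize}
\item Measure a label $k$ of $\sigma$ at site $i-1$.
\item Choose uniformly one of the bases given by Lemma~\ref{bases} for the state of $\{i,i+1\}$ under $\sigma$ conditioned on $k$. Measure the pair in that basis.
\end{itemize}
Model the random choice by a maximally mixed register attached to site $i-1$. Both states remain Markov chains, and $k$ remains a label. The measurement now generates a commutative algebra $\cA_j$ of dimension at most $d(2d^2+1)d^2$. This gives a block system with $q\lesssim nd^5$, whose test uses only the stated measurements.

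Suppose the four tests accept $\rho$ with probability at least $3/4$. Take $Y_j,Y'_j$ from Theorem~\ref{block}, and average $Y_j$ over the registers on which it acts. With $Q_k=\one[k_j=k]$, put
\[
\tau_k=\rho_{i,i+1}^{Y_jQ_k},\qquad\nu_k=\sigma_{i,i+1}^{Y'_jQ_k}.
\]
Because $k_j$ is a label, $\nu_k$ is a multiple of the conditional state that was used to choose the bases. By Lemmas~\ref{bures}(a) and~\ref{bases},
\[
B\bigl(\rho^{Y_j}_{i,i+1},\sigma^{Y'_j}_{i,i+1}\bigr)^2\le\sum_kB(\tau_k,\nu_k)^2\le8(2d^2+1)\,B_j\bigl(\rho^{Y_j}_{J_j},\sigma^{Y'_j}_{J_j}\bigr)^2 .
\]
Corollary~\ref{local} gives $1-F(\rho,\sigma)\lesssim d^2\sqrt{nd^5}/t$. We conclude as in Theorem~\ref{main}.
\end{proof}

\subsection{Classical Markov chains}

\noindent\textbf{Theorem \ref{main-3}.} Identity testing of Markov chains on $\{1,\dots,d\}^n$ takes $\Theta(d\sqrt n/\delta)$ samples for $\delta\le1/800$ and $\Theta(d\sqrt n/\epsilon^2)$ samples for $\epsilon\le1/20$.

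\begin{proof}
View the distributions as diagonal states. Use the tester of Theorem~\ref{main}, with $\cA_j$ the diagonal algebra. The label at a site is its letter, with letters of probability zero merged into another letter. Now $q\lesssim nd^2$ and the test is classical. Conditioned marginals of diagonal states are diagonal, so $B_j=B$ on them. The proof of Theorem~\ref{main} therefore gives $t\lesssim d\sqrt n/\delta$.

For the lower bound, use the same product ensemble with $D_e=d^2$ and $a_e^2=1/|\mathcal P|$, but make $S_e$ diagonal. Its entries come in $\lfloor D_e/2\rfloor$ pairs $(s,-s)$ with independent uniform signs $s$, plus at most one zero. The distance bound is unchanged. The variable $\tr S_eS'_e$ is twice a sum of $\lfloor D_e/2\rfloor$ independent signs, so $\E\exp(u\tr S_eS'_e)\le e^{u^2d^2}$. Hence
\[
1+\|\Omega-\sigma^{\ten t}\|_1^2\le\exp\bigl(t^2\alpha^4/(|\mathcal P|d^2)\bigr),
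\]
and $t\gtrsim d\sqrt n/\epsilon^2$.
\end{proof}

\begin{rem}
Consider commuting Hamiltonians of bounded range and bounded local dimension on a line, a ring, or a strip of bounded width. After grouping sites, and folding the ring, their Gibbs states are quantum Markov chains. So are the zero-temperature limits of these states. Within each such class, certification therefore needs only $O(\sqrt n/\delta)$ copies, whatever the interaction strengths.
\end{rem}

\begin{rem}
The classical processing in Theorems~\ref{main-2} and~\ref{main-3} takes $O(t^2q)$ arithmetic operations, given the outcome probabilities of consecutive blocks under $\sigma$. We do not claim that the power of $d$ in Theorem~\ref{main-2} is optimal. Lemma~\ref{rare} uses the linear order of the sites, and we do not know whether Theorem~\ref{main} extends to trees.
\end{rem}

\section{Distinguishing quantum Markov chains locally}\label{sec:hide}

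\noindent\textbf{Theorem \ref{main-4}.} For any two quantum Markov chains $\rho,\sigma$, some adaptive left-to-right sequence of one-site and two-site measurements has outcome distributions $P,Q$ with $1-F(\rho,\sigma)\lesssim1-\sum_y\sqrt{P(y)Q(y)}$.

\begin{proof}
Fix a residue class modulo $3$, and go through the indices $0\le i<n$ in that class in increasing order. At the $j$-th index, do the following.
\begin{itemize}
\item Measure a label $k_j$ of $\sigma$ at site $i-1$. Let $y$ be the whole record so far.
\item Let $\rho^y,\sigma^y$ be the states of $\{i,i+1\}$ conditioned on $y$. If $y$ has probability zero under one of the chains, use that chain's unconditioned marginal. Measure the pair in a basis given by Lemma~\ref{bures}(c), and put $b_j=1-F(\rho^y,\sigma^y)$.
\end{itemize}
Let $P,Q$ be the laws of the complete record under $\rho,\sigma$, and let $\gamma=1-\sum\sqrt{PQ}$.

For a complete record, let $W$ be the product, over all measurements, of the fidelities between the two conditional outcome laws. Then $W\le\prod_j(1-b_j)$. Also $\sqrt{PQ}=WR$, where $R$ is the probability law whose conditional laws are the normalized geometric means of those of $P$ and $Q$ (chosen arbitrarily where the geometric mean vanishes). Thus $\E_R(1-W)=\gamma$. Since
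\[
Q\le2\sqrt{PQ}+(\sqrt P-\sqrt Q)^2\le2R+(\sqrt P-\sqrt Q)^2,
\]
we obtain
\[
\E_Q\min\Bigl\{1,\sum_jb_j\Bigr\}\le2\E_Q(1-W)\le8\gamma .
\]
Put $X_j=\one[\sum_{l<j}b_l\le1]$, and let $\mathcal L$ be the event $\sum_jb_j>1$. Then $\sum_j\E_QX_jb_j\le16\gamma$ and $Q(\mathcal L)\le8\gamma$.

Set $Y'_j=\E_Q[X_j|k_j]$ and $G_j=\one[Y'_j\ge\frac12]$. Under $Q$ the state $\sigma^y$ depends only on $k_j$, so $\E_Q[X_j\sigma^y]=\sigma_{i,i+1}^{Y'_j}$. Each $\rho^y$ is a conditioned marginal of $\rho$, so $\E_Q[X_j\rho^y]=\rho_{i,i+1}^{Y_j}$ for some $Y_j\ge0$ on the sites $<i$. By Lemma~\ref{bures}(a),
\[
\sum_jB\bigl(\rho_{i,i+1}^{Y_j},\sigma_{i,i+1}^{Y'_j}\bigr)^2\le2\sum_j\E_QX_jb_j\le32\gamma .
\]

The labels have the same joint law under $Q$ as under $\sigma$. Given $k_j$, the earlier record is independent of the later labels. Therefore
\[
1-Y'_j=\E_Q[1-X_j\,|\,k_j,k_{j+1},\dots]\le Q(\mathcal L\,|\,k_j,k_{j+1},\dots).
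\]
The right side is a martingale as $j$ decreases. By Doob's inequality, $1-\tr(\sigma\prod_jG_j)\le2Q(\mathcal L)\le16\gamma$.

Do this for all three residue classes, obtaining $\gamma_0,\gamma_1,\gamma_2$. A projector $G_j$ on a trivial site has $j=1$, and equals $1$ because $X_1=1$. Corollary~\ref{local} gives $1-F(\rho,\sigma)\lesssim\gamma_0+\gamma_1+\gamma_2$. The class with the largest $\gamma$ provides the required measurement.
\end{proof}

\end{document}
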